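# A short proof of the adaptive sup-norm rates for semiparametric mixtures of regressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Werner, Holzmann and Vandekerkhove (2020) obtained the sup-norm rate $(\log n/n)^{\alpha/(2\alpha+d)}$ for a local M-estimator in a two-component mixture of regressions, both for known smoothness $\alpha$ and adaptively. We give a short, self-contained proof of both results. A deterministic inequality bounds the estimation error, for every bandwidth, by the error in the gradient of the contrast. A leave-one-out identity then reduces the control of this gradient to Bernstein's inequality for independent variables. The printed statements need two corrections: a moment condition when $\alpha>2$, and the exclusion of the boundary from the bandwidth selection rule. We show by counterexamples that neither correction can be omitted and that our moment exponents cannot be lowered.

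**Keywords and phrases:** Lepski method, local M-estimation, quadratic growth, semiparametric mixture, uniform rates of convergence.

## 1. Introduction

When a sample comes from unobserved groups that respond differently to a covariate, a finite mixture of regressions is a natural model. Parametric versions go back at least to Quandt and Ramsey (1978). Huang et al. (2013) let the parameters of Gaussian components vary nonparametrically. Butucea et al. (2017) replaced normality by symmetry, localizing the Fourier contrast of Butucea and Vandekerkhove (2014).

Werner et al. (2020), abbreviated WHV below, treated a mixture of a known scale family and an unknown symmetric location family; see also Werner (2018). Their main results, Theorems 5.1 and 6.1, give sup-norm rates for a deterministic bandwidth and for a bandwidth chosen by the method of Lepskii (1992). Their proof is the only one we know. It combines uniform consistency, compactness of Hölder classes, a peeling argument, the Hoeffding decomposition, the exponential inequality of Giné et al. (2000) for canonical U-statistics, and moment bounds for the Lepski rule.

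In this paper we replace these steps by two observations.

1. The limiting contrast grows quadratically on the *whole* parameter set. The mean value theorem therefore bounds the error of any minimizer by the sup-norm error of the gradient. This bound is deterministic, so it applies equally to a random bandwidth, and neither consistency nor peeling is needed.
2. The empirical gradient is a kernel average of leave-one-out kernel averages. The ordinary Bernstein inequality applies to each of them.

Both devices have precedents. The first is a standard stability estimate in optimization (Bonnans and Shapiro, 2000, Section 4.4), and Chichignoud and Loustau (2015) used gradients to select bandwidths and to avoid localization arguments. The leave-one-out form of a U-statistic is familiar from Powell et al. (1989). To prove quadratic growth we use a compactness argument customary for mixtures (cf. Chen, 1995). Within it, the evaluation at $t=\pi/\mu$ and the comparison of tails are taken from WHV, who build on Bordes et al. (2006) and Hohmann and Holzmann (2013). All these steps are proved below, and no result of WHV is used.

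Our statements differ from the printed ones in two respects. First, for smoothness above $2$ we add a moment condition; for smoothness at most $2$ the hypotheses are those of WHV. Second, the Lepski rule compares gradients on the interior rectangle $J$ rather than on the whole design set $I$. This is also the set on which WHV verify their conditions. Without these corrections the statements are false, as Proposition 5.1 shows. Our conclusions are slightly stronger than the original ones, since they hold with a fixed constant and a polynomially small exceptional probability.

Section 2 recalls the model and the estimator. Sections 3 and 4 state the two theorems, and Section 5 discusses the corrections. Section 6 contains the complete proof of both theorems. The counterexamples, which that proof does not use, are in Section 7. Numbered references to WHV follow the preprint version.

## 2. Model and estimation methodology

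We observe i.i.d. pairs $(Y_j,X_j)$, $1\le j\le n$. The covariate has density $\ell$ on a compact set $I\subset\mathbb R^d$. Given $X_j=x$, the response has density

$$
\frac{1-p_*(x)}{\sigma_*(x)}\,\bar f\Big(\frac{y}{\sigma_*(x)}\Big)+p_*(x)\,f_x\big(y-\mu_*(x)\big).
$$

The known density $\bar f$ and the unknown densities $f_x$ are even and have finite third absolute moments. Their characteristic functions are denoted by $\psi$ and $\varphi_x$. The function $\theta_*=(p_*,\sigma_*,\mu_*)$ takes values in $\Theta=U_p\times U_\sigma\times U_\mu$, where $U_p\subset(0,1)$, $U_\sigma\subset(0,\infty)$ and $U_\mu\subset\mathbb R\setminus\{0\}$ are compact intervals. We write $\gamma=(\theta_*,\ell)$ and, like WHV, keep $\bar f$ and $(f_x)$ fixed.

For $\theta=(p,\sigma,\mu)$ let

$$
H(y,t,\theta)=\sin\big((y-\mu)t\big)+(1-p)\,\psi(\sigma t)\sin(\mu t).
$$

Given a strictly positive density $q$ and a kernel $K$, put $K_h=h^{-d}K(\cdot/h)$ and

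$$
M_n(\theta,x;h)=\frac1{n(n-1)}\sum_{j\ne k}K_h(X_j-x)K_h(X_k-x)\int H(Y_j,t,\theta)H(Y_k,t,\theta)\,q(t)\,dt .
$$

The estimator $\hat\theta_n(x;h)$ is any minimizer of $M_n(\cdot,x;h)$ over $\Theta$. The limiting contrast is

$$
M(\theta,x)=\int G(t,\theta,x)^2q(t)\,dt,\qquad G(t,\theta,x)=\ell(x)\,\mathbb E_\gamma\big[H(Y,t,\theta)\mid X=x\big].
$$

We denote the gradients by $S_n=\partial_\theta M_n$ and $S=\partial_\theta M$.

## 3. Rate of convergence in the supremum norm

Let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha$. The class $\mathcal H(\alpha,L,U)$ consists of the continuous functions $I\to U$ such that, on $\operatorname{int}(I)$, the partial derivatives of orders $1,\dots,\lfloor\alpha\rfloor$ are bounded by $L$, and those of order $\lfloor\alpha\rfloor$ are $(\alpha-\lfloor\alpha\rfloor)$-Hölder with constant $L$.

Fix $L>0$ and a compact interval $U_\ell\subset(0,\infty)$. Let $\Gamma(\alpha)$ be the set of all $\gamma$ for which $p_*,\sigma_*,\mu_*,\ell$ belong to $\mathcal H(\alpha,L,U)$ with $U=U_p,U_\sigma,U_\mu,U_\ell$, respectively. The following are the hypotheses of WHV.

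**Assumption 1.**

- **(M1)** Either $U_p\subset(1/2,1)$, or for each $x\in I$ one of the following holds as $t\to\infty$:
  - **(C1)** $\psi(\sigma t)/\varphi_x(t)\to0$ for all $\sigma>0$;
  - **(C2)** $\varphi_x(t)/\psi(\sigma t)\to0$ and $\psi(\sigma t)/\psi(\sigma't)\to0$ for all $\sigma>\sigma'>0$.
- **(M2)** Each $\varphi_x$ is strictly positive. For every $y$, the map $x\mapsto f_x(y)$ lies in $\mathcal H(\alpha,L(y),U)$, with $L(\cdot)$ integrable and bounded and $U$ compact.
- **(M3)** We have $\psi>0$. The functions $\bar f$, $y\bar f(y)$ and $\psi''$ are bounded, and $t\psi'(t)\to0$ as $|t|\to\infty$.
- **(K1)** $K$ is Lipschitz with support $[-1,1]^d$.
- **(K2)** $\int K=1$, and $\int z^kK(z)\,dz=0$ for all multi-indices with $1\le|k|\le\lfloor\alpha\rfloor$.
- **(K3)** $q$ is bounded and $\int|t|^3q(t)\,dt<\infty$.

In WHV, (M1) asks that $p_*(x)>1/2$, (C1) or (C2) hold at every $x$ for the parameters in $\Gamma(\alpha)$. The form above is equivalent, because $\theta_*$ may be any constant in $\Theta$.

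The moment condition is

- **(T)** $\int|t|^{\alpha+1}q(t)\,dt<\infty$ and $\int|y|^{\alpha}\bar f(y)\,dy<\infty$.

It is automatic for $\alpha\le2$. It holds for every $\alpha$ when $q$ and $\bar f$ are Gaussian, as in the simulations of WHV.

Fix a compact rectangle $J\subset\operatorname{int}(I)$ and set

$$
h(\alpha)=(\log n/n)^{1/(2\alpha+d)},\qquad r(\alpha)=h(\alpha)^\alpha .
$$

**Theorem 3.1 (Rate of convergence).** *Let $\alpha>0$, let Assumption 1 and (T) hold, and let $h_n\asymp h(\alpha)$. Then there is $\eta<\infty$ such that*

$$
\sup_{\gamma\in\Gamma(\alpha)}\mathbb P_\gamma\Big(\sup_{x\in J}\|\hat\theta_n(x;h_n)-\theta_*(x)\|\ge\eta\,r(\alpha)\Big)=O(n^{-1}).
$$

*In particular,*

$$
\lim_{\eta\to\infty}\limsup_{n\to\infty}\sup_{\gamma\in\Gamma(\alpha)}\mathbb P_\gamma\Big(\sup_{x\in J}\|\hat\theta_n(x;h_n)-\theta_*(x)\|\ge\eta\,r(\alpha)\Big)=0. \tag{3.1}
$$

## 4. Adaptive estimation

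Let $0<a<b<\infty$ and let $N$ be the least integer exceeding $\log n$. For $0\le k\le N$ put $\alpha_k=a+k(b-a)/N$, $h_k=h(\alpha_k)$ and $r_k=r(\alpha_k)$. Define

$$
\hat k=\max\Big\{k\le N:\ \sup_{x\in J,\,\theta\in\Theta}\|S_n(\theta,x;h_k)-S_n(\theta,x;h_l)\|\le C_{\rm Lep}\,r_l\ \text{ for all } l\le k\Big\} \tag{4.1}
$$

and $\hat\theta_n^{\rm ad}(x)=\hat\theta_n(x;h_{\hat k})$.

**Theorem 4.1 (Adaptive rate of convergence).** *Let Assumption 1 and (T) hold with $b$ in place of $\alpha$. For every sufficiently large $C_{\rm Lep}$ there is $\eta<\infty$ such that*

$$
\sup_{\alpha\in[a,b]}\sup_{\gamma\in\Gamma(\alpha)}\mathbb P_\gamma\Big(\sup_{x\in J}\|\hat\theta^{\rm ad}_n(x)-\theta_*(x)\|\ge\eta\,r(\alpha)\Big)=O(n^{-1}).
$$

*In particular,*

$$
\lim_{\eta\to\infty}\limsup_{n\to\infty}\sup_{\alpha\in[a,b]}\sup_{\gamma\in\Gamma(\alpha)}\mathbb P_\gamma\Big(\sup_{x\in J}\|\hat\theta^{\rm ad}_n(x)-\theta_*(x)\|\ge\eta\,r(\alpha)\Big)=0. \tag{4.2}
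$$

## 5. Necessity of the corrections

WHV state (3.1) and (4.2) without (T), and print (4.1) with $I$ in place of $J$.

**Proposition 5.1 (Counterexamples).**

*(i) Let $\alpha>2$ and $3\le s<\alpha+1$. Under Assumption 1, (3.1) can fail although $\bar f$ is Gaussian and $\int|t|^sq(t)\,dt<\infty$.*

*(ii) Let $\alpha>3$ and $3\le s<\alpha$. Under Assumption 1, (3.1) can fail although $q$ has all moments and $\int|y|^s\bar f(y)\,dy<\infty$.*

*In both cases the same is true of (4.2), with $a=\alpha$ and any $b>\alpha$, for all values of $C_{\rm Lep}$.*

*(iii) If $J$ is replaced by $I$ in (4.1), then (4.2) can fail for all values of $C_{\rm Lep}$ under the hypotheses of Theorem 4.1.*

**Remark 1.** The gap in the original proof behind (i) and (ii) is the step leading to display (10.9) of WHV. There, Lipschitz bounds are applied under the integral while the signed differences are kept. We use (T) only to prove the bias bound of Lemma 6.2, which is their (10.1). Our proof therefore also covers every instance in which that bound holds for some other reason.

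## 6. Proofs of Theorems 3.1 and 4.1

### 6.1. Main lemmas

Throughout this section $\alpha\in[a,b]$, $\gamma\in\Gamma(\alpha)$, and Assumption 1 holds with index $b$. For Theorem 3.1 take $a=b=\alpha$. Positive constants $c,C$ may change from line to line, but never depend on $n,h,\alpha,\gamma,\theta,x$ or $t$.

Since $\psi,\psi',\psi''$ are bounded,

$$
\|\partial_\theta^{\,j}H(y,t,\theta)\|\le C(1+|t|)^j,\qquad j=0,1,2,\quad y,t\in\mathbb R,\quad\theta\in\Theta. \tag{6.1}
$$

Together with (K3), this justifies all differentiations in $\theta$ under integral signs.

**Lemma 6.1 (Quadratic growth).** *For all $\theta\in\Theta$ and $x\in J$,*

$$
M(\theta,x)\ge c\,\|\theta-\theta_*(x)\|^2\qquad\text{and}\qquad M(\theta_*(x),x)=0 .
$$

**Lemma 6.2 (Bias).** *If (T) holds with index $b$, then for $0<h\le c$,*

$$
\sup_{x\in J,\,\theta\in\Theta}\|\mathbb E_\gamma S_n(\theta,x;h)-S(\theta,x)\|\le Ch^\alpha .
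$$

**Lemma 6.3 (Stochastic error).** *Let $n\ge3$, $0<h\le1$ and $\rho_n(h):=\sqrt{\log n/(nh^d)}\le1$. With probability at least $1-Cn^{-2}$,*

$$
\sup_{x\in I,\,\theta\in\Theta}\|S_n(\theta,x;h)-\mathbb E_\gamma S_n(\theta,x;h)\|\le C\rho_n(h).
$$

### 6.2. Proofs of the theorems

Put

$$
\Delta_n(h)=\sup_{x\in J,\,\theta\in\Theta}\|S_n(\theta,x;h)-S(\theta,x)\| .
$$

Fix $x\in J$ and $h>0$, and drop them from the notation. Lemma 6.1, the inequality $M_n(\hat\theta_n)\le M_n(\theta_*)$ and the mean value theorem on the convex set $\Theta$ give

$$
c\|\hat\theta_n-\theta_*\|^2\le M(\hat\theta_n)-M(\theta_*)\le (M-M_n)(\hat\theta_n)-(M-M_n)(\theta_*)\le\Delta_n(h)\,\|\hat\theta_n-\theta_*\| .
$$

Hence, for every sample and every $h>0$,

$$
\sup_{x\in J}\|\hat\theta_n(x;h)-\theta_*(x)\|\le C\,\Delta_n(h). \tag{6.2}
$$

For each bandwidth admitted by Lemmas 6.2 and 6.3, we also have

$$
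\mathbb P_\gamma\Big(\Delta_n(h)>C\big(h^\alpha+\rho_n(h)\big)\Big)\le Cn^{-2}. \tag{6.3}
$$

*Proof of Theorem 3.1.* Since $\rho_n(h(\alpha))=r(\alpha)$, we have $h_n^\alpha+\rho_n(h_n)=O(r(\alpha))$. Apply (6.2) and (6.3). □

*Proof of Theorem 4.1.* Let $k$ be the largest index with $\alpha_k\le\alpha$. For $l\le k$ we have $h_l^\alpha\le r_l=\rho_n(h_l)$ and $h_l\le h(b)\to0$. By (6.3) there is a constant $C_0$, not depending on $C_{\rm Lep}$, such that for large $n$ the event

$$
\Delta_n(h_l)\le C_0r_l\quad\text{for all } l\le k
$$

has probability at least $1-C(N+1)n^{-2}$.

Let $C_{\rm Lep}\ge2C_0$ and work on this event. Since $r_k\le r_l$ for $l\le k$, the index $k$ satisfies the condition in (4.1). Thus $\hat k\ge k$, and the condition for $\hat k$ with $l=k$ yields

$$
\Delta_n(h_{\hat k})\le C_{\rm Lep}r_k+\Delta_n(h_k)\le(C_{\rm Lep}+C_0)\,r_k .
$$

The derivative of $\alpha\mapsto\alpha/(2\alpha+d)$ is at most $1/d$, and $\alpha-\alpha_k\le(b-a)/\log n$. Therefore $r_k\le e^{(b-a)/d}\,r(\alpha)$. Now apply (6.2) with $h=h_{\hat k}$. □

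### 6.3. Proofs of Lemmas 6.1–6.3

*Proof of Lemma 6.1.* The conditional characteristic function of $Y$ given $X=x$ is

$$
\Phi(t,x)=\big(1-p_*(x)\big)\psi\big(\sigma_*(x)t\big)+p_*(x)\,e^{i\mu_*(x)t}\varphi_x(t). \tag{6.4}
$$

Consequently $G(t,\theta,x)=\ell(x)\,m(t;\theta,\theta_*(x),x)$, where for $\theta'=(p',\sigma',\mu')$

$$
m(t;\theta,\theta',x)=\big[(1-p)\psi(\sigma t)-(1-p')\psi(\sigma't)\big]\sin(\mu t)+p'\varphi_x(t)\sin\big((\mu'-\mu)t\big).
$$

This vanishes when $\theta=\theta'$. For each $t$, both $m$ and $\partial_\theta m$ are continuous in $(\theta,\theta',x)$; continuity of $x\mapsto\varphi_x(t)$ follows from (M2) and Scheffé's lemma.

Suppose the lower bound fails. Since $\ell\ge\min U_\ell$, there are $\theta_j\ne\theta_j'$ in $\Theta$ and $x_j\in J$ such that

$$
m(\cdot\,;\theta_j,\theta_j',x_j)\big/\|\theta_j-\theta'_j\|\longrightarrow0\quad\text{in }L^2(q).
$$

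Along a subsequence, $(\theta_j,\theta_j',x_j)\to(\theta,\theta',x)$ and $(\theta_j-\theta_j')/\|\theta_j-\theta_j'\|\to v$ with $\|v\|=1$. If $\theta\ne\theta'$, the quotients converge pointwise to $m(t;\theta,\theta',x)/\|\theta-\theta'\|$. If $\theta=\theta'$, they converge to $v^\top\partial_\theta m(t;\theta,\theta',x)$, by the mean value theorem. The limit is continuous in $t$ and $q>0$, so by Fatou's lemma it vanishes identically. We show that this is impossible.

*Case 1: $\theta\ne\theta'$.* Dividing $m=0$ by $t$ and letting $t\to0$ gives $p\mu=p'\mu'$. Taking $t=\pi/\mu$ and using $\varphi_x>0$ shows that $k=\mu'/\mu=p/p'$ is a positive integer.

If $k=1$, then $\psi(\sigma t)=\psi(\sigma't)$ for all $t$. Comparing second derivatives at $0$ gives $\sigma=\sigma'$, so $\theta=\theta'$, a contradiction.

If $k\ge2$, then $p'<1/2$, so (C1) or (C2) holds at $x$. Under (C1), division by $\varphi_x(t)$ gives $\sin((k-1)\mu t)\to0$ as $t\to\infty$, which is false. Under (C2), divide by $\psi(\min(\sigma,\sigma')t)$. The last term of $m$ then tends to $0$, and the square bracket tends to one of the nonzero numbers $1-p$, $p'-p$, $p'-1$. Hence $\sin(\mu t)\to0$, which is also false.

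*Case 2: $\theta=\theta'$.* Here

$$
\big[-v_1\psi(\sigma t)+v_2(1-p)\,t\,\psi'(\sigma t)\big]\sin(\mu t)-v_3\,p\,t\,\varphi_x(t)=0\qquad\text{for all }t .
$$

Taking $t=\pi/\mu$ gives $v_3=0$. By continuity the square bracket then vanishes identically. Taking $t=0$ gives $v_1=0$, and then $v_2=0$ because $\psi$ is not constant. This contradicts $\|v\|=1$. □

*Proof of Lemma 6.2.* Choose an open rectangle $J'$ with $J\subset J'\subset I$. For a function $g$ on $J'$, let $\|g\|_\alpha$ be the sum of the sup-norms of its derivatives of orders $0,\dots,\lfloor\alpha\rfloor$ and the $\delta$-Hölder seminorms of those of order $\lfloor\alpha\rfloor$, where $\delta=\alpha-\lfloor\alpha\rfloor$. Write $\mathcal K_hg(x)=\int K(z)g(x+hz)\,dz$. The mean value theorem, Leibniz's rule, and Taylor's formula with (K2) give the usual bounds

$$
\|g\|_\alpha\le C\|g\|_b,\qquad\|g_1g_2\|_\alpha\le C\|g_1\|_\alpha\|g_2\|_\alpha,\qquad\sup_J|\mathcal K_hg-g|\le C\|g\|_\alpha h^\alpha, \tag{6.5}
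$$

the last whenever $J+[-h,h]^d\subset J'$.

Let $\beta=\max(b,1)$. For $g\in\{\sigma_*,\mu_*\}$ and $u\in\mathbb R$ we claim that

$$
\|e^{iug}\|_\alpha\le C(1+|u|)^\beta. \tag{6.6}
$$

For $\alpha\le1$ this follows from $|e^{iug(x)}-e^{iug(x')}|\le|u|\,|g(x)-g(x')|$. For $\alpha>1$, each derivative of order at most $\lfloor\alpha\rfloor$ is $e^{iug}$ times a polynomial in $u$ of degree at most $\lfloor\alpha\rfloor$. Its coefficients are uniformly bounded and $\delta$-Hölder in $x$. Since $g$ is now Lipschitz,

$$
|e^{iug(x)}-e^{iug(x')}|\le\min\big(2,\,C|u|\,\|x-x'\|\big)\le C|u|^\delta\|x-x'\|^\delta ,
$$

and (6.6) follows.

Integrating (6.6) with $u=ty$ against $\bar f(y)\,dy$ and using (T) gives $\|\psi(\sigma_*(\cdot)t)\|_\alpha\le C(1+|t|)^\beta$. By (M2) and differentiation under the integral, $\|\varphi_\cdot(t)\|_b\le1+C\int L(y)\,dy$. Thus (6.4)–(6.6) yield $\|\Phi(t,\cdot)\|_\alpha\le C(1+|t|)^\beta$. Because

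$$
G(t,\theta,x)=\ell(x)\Big[\Im\big(e^{-i\mu t}\Phi(t,x)\big)+(1-p)\psi(\sigma t)\sin(\mu t)\Big],
$$

we obtain

$$
\|G(t,\theta,\cdot)\|_\alpha\le C(1+|t|)^\beta,\qquad\|\partial_\theta G(t,\theta,\cdot)\|_\alpha\le C(1+|t|)^{\beta+1}.
$$

Also $|G|\le C$ and $\|\partial_\theta G\|\le C(1+|t|)$ by (6.1). By independence of the observations,

$$
\mathbb E_\gamma S_n=2\int(\mathcal K_hG)(\mathcal K_h\partial_\theta G)\,q\,dt,\qquad\text{whereas}\qquad S=2\int G\,\partial_\theta G\;q\,dt . \tag{6.7}
$$

Replace one factor at a time and use (6.5). The difference is at most $Ch^\alpha\int(1+|t|)^{\beta+1}q(t)\,dt$, and this integral is finite by (T) and (K3). □

*Proof of Lemma 6.3.* Bernstein's inequality states that the mean $\bar\xi$ of $n'$ i.i.d. variables with $|\xi_j-\mathbb E\xi_j|\le B$ and variance at most $V$ satisfies

$$
\mathbb P\big(|\bar\xi-\mathbb E\bar\xi|>u\big)\le2\exp\Big(-\frac{n'u^2}{2V+2Bu/3}\Big).
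$$

Fix $(\theta,x)$, and write $\rho=\rho_n(h)$ and $w_j=K_h(X_j-x)$. Then

$$
|w_j|\le Ch^{-d},\qquad\mathbb E|w_j|\le C,\qquad\mathbb Ew_j^2\le Ch^{-d}.
$$

Suppose $|\xi_j|\le C|w_j|$ and $n'\ge n-1$. For $u=\lambda\rho$, Bernstein's bound is at most $2\exp(-c\lambda^2\log n/(1+\lambda))$, because $\rho\le1$. With $A=4(d+3)+3$ and a sufficiently large constant $\lambda$, we get

$$
\mathbb P\big(|\bar\xi-\mathbb E\bar\xi|>\lambda\rho\big)\le2n^{-A}. \tag{6.8}
$$

By (6.1), each coordinate of $S_n(\theta,x;h)$ has the form

$$
U_n=\frac1{n(n-1)}\sum_{j\ne k}\tau(Y_j,Y_k)\,w_jw_k,\qquad|\tau|\le C .
$$

Put

$$
\hat g_j=\frac1{n-1}\sum_{k:\,k\ne j}\tau(Y_j,Y_k)\,w_k,\qquad g(y)=\mathbb E\big[\tau(y,Y_1)\,w_1\big].
$$

Then $|g|\le C$, and

$$
U_n-\mathbb EU_n=\frac1n\sum_jw_j\big(\hat g_j-g(Y_j)\big)+\frac1n\sum_j\Big(w_jg(Y_j)-\mathbb E\big[w_1g(Y_1)\big]\Big).
$$

Conditionally on $Y_j$, the variable $\hat g_j$ is a mean of $n-1$ i.i.d. terms with expectation $g(Y_j)$. Apply (6.8) to these $n$ means, to $n^{-1}\sum_j|w_j|$, and to $n^{-1}\sum_jw_jg(Y_j)$. Outside an event of probability at most $2(n+2)n^{-A}$,

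$$
|U_n-\mathbb EU_n|\le(C+\lambda\rho)\lambda\rho+\lambda\rho\le C\rho .
$$

Finally, take an $n^{-4}$-net of $\Theta\times I$ with at most $Cn^{4(d+3)}$ points. With probability at least $1-Cn^{-2}$, the last bound holds for all three coordinates at all points of the net. By (6.1), (K1) and $h^{-d}\le n$, both $S_n$ and $\mathbb E_\gamma S_n$ are Lipschitz in $(\theta,x)$ with constant $Ch^{-2d-1}\le Cn^3$. Passing from the net to $\Theta\times I$ therefore costs at most $C/n\le C\rho$. □

## 7. Proof for Section 5

### 7.1. Two criteria for failure

In all examples $d=1$, $I=[-\frac12,\frac12]$, $J=[-\frac14,\frac14]$, $L=1$, $U_p=[\frac23,\frac56]$ and $U_\sigma=U_\mu=U_\ell=[\frac12,\frac32]$. We take $\ell\equiv1$, a constant $p_*$, and $f_x=f$ independent of $x$, with characteristic function $\varphi$. Each of $\sigma_*(x)$ and $\mu_*(x)$ is either $1$ or $1+x$. Ties between minimizers are broken lexicographically.

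Let $f_0$ be the standard normal density. Write $\bar S(\theta,x;h)=\mathbb E_\gamma S_n(\theta,x;h)$ and $\bar S(\theta,x;0)=S(\theta,x)$. Note that Lemmas 6.1 and 6.3 and formula (6.7) do not use (T).

*Deterministic bandwidth.* Let $p_*=3/4$, so that $\theta_*(0)\in\operatorname{int}(\Theta)$, and let $h=h(\alpha)$. If (3.1) holds, then $S_n(\hat\theta_n(0;h),0;h)=0$ with probability tending to one. By (6.1), $\bar S$ is Lipschitz in $\theta$, uniformly in $h$. Lemma 6.3 and (3.1) therefore force the deterministic bound

$$
\bar S(\theta_*(0),0;h)=O(h^\alpha). \tag{7.1}
$$

*Lepski bandwidth.* We claim that (4.2) fails for every $C_{\rm Lep}$ if, along a subsequence and uniformly in $p_*$,

$$
r_0^{-1}\sup_{\theta,x}\|\bar S(\theta,x;h_0)-\bar S(\theta,x;h_1)\|\to\infty, \tag{7.2}
$$

where $x$ ranges over the set used in the selection rule.

Indeed, $\hat k\ge1$ implies $\sup_{\theta,x}\|S_n(\theta,x;h_0)-S_n(\theta,x;h_1)\|\le2C_{\rm Lep}r_0$. By (7.2) and Lemma 6.3, $\hat k=0$ with probability tending to one along the subsequence, uniformly in $p_*$.

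We now use Le Cam's two-point argument. The estimator $\hat\theta_n(0;h_0)$ depends only on the design and on the responses with $|X_j|\le h_0$. For $p_*=3/4$ and $p_*=3/4+\varepsilon$, the laws of these data have Kullback–Leibler divergence at most $Cnh_0\varepsilon^2$, as one sees by revealing the component labels. Take $\varepsilon=c(nh_0)^{-1/2}$ with $c$ small. By Pinsker's inequality the total variation distance is at most $1/2$. Under one of the two laws, the error is thus at least $\varepsilon/2$ with probability at least $1/4$. Since $\varepsilon=c\,r(a)/\sqrt{\log n}$, we have $\varepsilon/r(b)\to\infty$. This proves the claim.

We shall also use that

$$
h_1/h_0\to\exp\big(2(b-a)/(2a+1)^2\big)>1. \tag{7.3}
$$

### 7.2. Proof of Proposition 5.1

*Preparation for (i) and (ii).* Let $a=\alpha<b$ and $h=h(\alpha)=h_0$. Put $h'=0$ when disproving (3.1), and $h'=h_1$ when disproving (4.2). In either case $h'/h\to\kappa\ne1$.

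Fix an odd integer $\nu>b$. Let $K(z)=(1-z^2)_+P(z)$, where the polynomial $P$ of degree at most $\nu$ is determined by

$$
\int K=\int z^\nu K=1,\qquad\int z^jK=0\quad(0<j<\nu).
$$

This system is solvable because its matrix is a positive definite Gram matrix. Set $\hat K(u)=\int e^{iuz}K(z)\,dz$ and $R=\Im(\hat K^2)$. Then $R(u)=\pm2u^\nu/\nu!+O(u^{\nu+1})$ near $0$, so we can fix $u>0$ with $R(u)\ne R(\kappa u)$.

Choose sample sizes $n_j$ such that the values $T_j$ of $u/h$ at $n=n_j$ satisfy $T_1\ge2$ and $T_{j+1}\ge T_j^2$. In particular $2^j=T_j^{o(1)}$.

In each example, one coordinate of $\bar S(\theta_*(0),0;h)-\bar S(\theta_*(0),0;h')$ will be written as $\int\Lambda_nq$. The function $\Lambda_n$ does not depend on $q$ and satisfies $|\Lambda_n(t)|\le C(1+|t|)$. It depends on $p_*$ only through a factor bounded away from $0$. By (7.1) and (7.2), it suffices to find an admissible $q$ for which $\int\Lambda_nq$ is not $O(h^\alpha)$.

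Let $\mathcal Q$ be the Banach space with norm $\|g\|_\infty+\int(1+|t|^s)|g|$ in case (i), and $\|g/f_0\|_\infty$ in case (ii). Every $g=(g_++f_0)-(g_-+f_0)$ in $\mathcal Q$ is a linear combination of two admissible densities. If no suitable $q$ existed, the uniform boundedness principle would give

$$
\Big|\int\Lambda_n g\Big|\le Ch^\alpha\|g\|_{\mathcal Q}\qquad\text{for all }g\in\mathcal Q\text{ and all large }n. \tag{7.4}
$$

We contradict this along $n=n_j$.

*(i).* Take $\bar f=f_0$, $\sigma_*\equiv1$, $\mu_*(x)=1+x$ and

$$
f(y)\propto f_0(y)\Big(1+\sum_{l\ge1}2^{-l}\cos(T_ly)\Big).
$$

This density is even and bounded and has all moments. Its characteristic function is a positive combination of Gaussian bumps at $0$ and $\pm T_l$. Hence $\varphi>0$, and $\varphi\ge c2^{-j}$ on $[T_j,T_j+1]$.

At $\theta=\theta_*(0)$ we have $G=p_*\varphi(t)\sin(xt)$ and $\partial_\mu G=-p_*t\varphi(t)\cos(xt)$. By (6.7), the $\mu$-coordinate corresponds to

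$$
\Lambda_n(t)=-p_*^2\,t\,\varphi(t)^2\big[R(ht)-R(h't)\big].
$$

On $[T_j,T_j+1]$ the bracket tends uniformly to $R(u)-R(\kappa u)\ne0$. Taking the indicator of this interval in (7.4) gives $4^{-j}T_j\le CT_j^{s-\alpha}$. This is impossible for large $j$, since $s-\alpha<1$.

*(ii).* Take $f=f_0$, $\mu_*\equiv1$ and $\sigma_*(x)=1+x$. Put $T_0=0$, $\omega_l=2^{-l}T_l^{-s}$ for $l\ge1$, and $\omega_0=1-\sum_{l\ge1}\omega_l>1/2$. Define

$$
\bar f(y)=\sum_{l\ge0}\frac{\omega_l}2\big(f_0(y-T_l)+f_0(y+T_l)\big).
$$

Then $\psi=\sum_l\omega_l\psi_l$ with $\psi_l(t)=e^{-t^2/2}\cos(T_lt)$, so $\psi>0$. Since $\sum_l\omega_lT_l^s<\infty$, the density $\bar f$ has a moment of order $s$ and satisfies (M3).

At $\theta=\theta_*(0)$ we have $G=(1-p_*)[\psi(t)-\psi((1+x)t)]\sin t$ and $\partial_pG=-\psi(t)\sin t$. The $p$-coordinate therefore corresponds to $\Lambda_n(t)=2(1-p_*)\psi(t)\sin^2(t)\,D\psi(t)$, where

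$$
Dg(t)=\int K(z)\big[g((1+hz)t)-g((1+h'z)t)\big]\,dz .
$$

Taking $g=\operatorname{sign}(\Lambda_n)\mathbf 1_{[1,2]}$ in (7.4) gives $\int_1^2|D\psi|\le CT_j^{-\alpha}$.

On $[1,2]$, Taylor's formula gives $|D\psi_l|\le C\min\{1,\,h^\nu(1+T_l)^\nu\}$. Splitting into $l<j$ and $l>j$, we obtain

$$
\sum_{l\ne j}\omega_l|D\psi_l|\le CT_j^{-s-(\nu-s)/2}+CT_j^{-2s}=o(\omega_j).
$$

Moreover, uniformly on $[1,2]$,

$$
D\psi_j(t)=\Re\big(e^{iT_jt}\zeta(t)\big)+o(1),\qquad\zeta(t)=e^{-t^2/2}\big[\hat K(ut)-\hat K(\kappa ut)\big],
$$

and $\zeta(1)\ne0$ by the choice of $u$. The Riemann–Lebesgue lemma gives $\int_1^2(D\psi_j)^2\to\frac12\int_1^2|\zeta|^2>0$. As the $D\psi_j$ are uniformly bounded, $\int_1^2|D\psi_j|\ge c$ for large $j$. Hence $2^{-j}T_j^{-s}\le CT_j^{-\alpha}$, which is impossible since $s<\alpha$.

*(iii).* Take $a=1$, $b=2$, $K(z)=(1-|z|)_+$, $f=\bar f=q=f_0$ and $\sigma_*=\mu_*\equiv1$. Then $S$ does not depend on $x$, and Lemma 6.1 gives $\sup_\theta\|S(\theta,x)\|\ge c$, uniformly in $p_*$. At the point $x=-\frac12+h_0\in I$,

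$$
\bar S(\theta,x;h_0)=S(\theta,x),\qquad\bar S(\theta,x;h_1)=\Big(\int_{-h_0/h_1}^1K\Big)^2S(\theta,x).
$$

By (7.3), the squared integral has a limit strictly below $1$. Thus (7.2) holds when the supremum runs over $I$. □
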